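\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\textsc{FedAdaVR}}

\title{\alg{} without Bounded Gradients or Tuning:\\ Near-Tight Rates under Limited Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\alg{} is a federated learning (FL) algorithm that passes a SAGA-style estimator to an adaptive server optimiser. Its existing guarantee needs bounded stochastic gradients, bounded heterogeneity, uniform client sampling, the Adagrad optimiser, and a server learning rate restricted by problem constants. We prove a non-convex guarantee that needs none of these five conditions. For smooth objectives with finite-variance noise, the unchanged algorithm with Adagrad attains the rate $\tO(\sigma/\sqrt{MKT}+1/T)$ for every server learning rate, under any data-independent schedule with bounded absences or positive participation probabilities. Here $M$ of $N$ clients take $K$ local steps in each of $T$ rounds. The same proof gives $\tO(1/\sqrt T)$ rates for Adam and Yogi. We also show that adaptivity has a price. For uniform sampling with $N/M$ large, one local step, a fixed stabiliser and moderate noise, the worst-case coefficient of the leading term is $\Delta_0/\eta_s+L\eta_s\,d\,N/M$ up to logarithms, where $d$ is the dimension. Damping the SAGA correction and sharing one accumulator across coordinates removes the factor $dN/M$.
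\end{abstract}

\section{Introduction}

In cross-device FL, the server hears from only a few clients in each round. MIFA \citep{gu} and FedVARP \citep{varp} compensate by keeping the latest update of every client. \citet{how} combined this memory with the adaptive server optimisers of \citet{reddi}. They proved that the resulting algorithm, \alg{}, converges at rate $\mathcal O(1/\sqrt T)$ with a leading term that does not involve data heterogeneity.

That theorem says little about the adaptive behaviour of the method. It assumes that all stochastic gradients are bounded. Its rate is obtained with a stabiliser $\epsilon$ comparable to the largest possible Adagrad denominator, so the preconditioner stays within a constant factor of a multiple of the identity. The accompanying experiments use $\epsilon=10^{-8}$. Howlader et al.\ list the removal of the gradient bound and the treatment of momentum-based optimisers as open problems.

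The closest tuning-free guarantee that we know of is for AdaFed \citep{adafed}. It has the noise-adaptive form that we seek, but requires full participation and sub-Gaussian noise, and AdaFed can fail when the noise only has finite variance. Its partial-participation analysis assumes exact gradients, and the stochastic case is left open. The difficulty in our setting is that a stored update carries old noise. That noise has already influenced both the iterate and the step size, and its conditional variance given the previous round is unbounded.

Our contributions are the following.
\begin{itemize}
\item We bound the mean squared gradient of \alg{} for \emph{every} server learning rate and stabiliser, assuming only smoothness and finite variance of the problem (Theorem~\ref{thm:main}). The result covers Adagrad, Adam and Yogi, and participation patterns unknown to the server.
\item We prove a lower bound that, at moderate noise levels, matches the leading term in the initial gap, the smoothness, the learning rate, the dimension and $N/M$, up to logarithms (Theorem~\ref{thm:lower}).
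\item We show how to avoid the factor $dN/M$. A damped variant does so under finite variance. The unchanged algorithm does so with a growing stabiliser when the noise is bounded (Theorem~\ref{thm:large}), which recovers the leading terms of \citet{how} without their gradient bound.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of our tools.

\section{Preliminaries}

We minimise $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. We assume $f^*=\inf f>-\infty$ and write $\Delta_0=f(w_0)-f^*$. In round $t\in\{0,\dots,T-1\}$, each client $i$ in a cohort $\cS_t$ starts at $w_t$, takes $K$ SGD steps with learning rate $\eta_c$, and ends at $w_{t,i}^{K}$. We work with the normalised update and the correspondingly normalised stabiliser,
\[
q_{t,i}=\frac{w_t-w_{t,i}^{K}}{\eta_cK},\qquad \delta=\frac{\epsilon}{\eta_cK}.
\]
Dividing both the pseudo-gradient and the stabiliser by $\eta_cK$ does not change the iterates.

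\section{\alg{} and Its Damped Variant}

The server stores $y_{t,i}$, the last update received from client $i$ before round $t$, or zero if there is none. For a weight $\omega\in[0,1]$ it forms
\begin{equation}\label{eq:est}
g_t=\frac{\omega}{|\cS_t|}\sum_{i\in\cS_t}(q_{t,i}-y_{t,i})+\frac1N\sum_{i=1}^Ny_{t,i}.
\end{equation}
Split the coordinates into $D$ blocks. A subscript $j$ selects a block, and $|\cdot|$ is the Euclidean norm on that block. Adagrad sets
\[
w_{t+1,j}=w_{t,j}-\eta_s\frac{g_{t,j}}{\sqrt{Z_{t,j}}+\delta},\qquad Z_{t,j}=\sum_{s\le t}|g_{s,j}|^2 .
\]
Adam and Yogi, with bias correction and $\beta_1,\beta_2\in[0,1)$, set
\[
w_{t+1,j}=w_{t,j}-\eta_s\frac{\hat g_{t,j}}{\sqrt{v_{t,j}/(1-\beta_2^{t+1})}+\delta},\qquad
\hat g_t=\sum_{s\le t}\pi_{t,s}g_s,\qquad \pi_{t,s}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^{t+1}}.
\]
Starting from $v_{-1,j}=0$, their second moments are
\begin{align*}
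v_{t,j}&=\beta_2v_{t-1,j}+(1-\beta_2)|g_{t,j}|^2&&\text{(Adam)},\\
v_{t,j}&=v_{t-1,j}-(1-\beta_2)|g_{t,j}|^2\operatorname{sgn}(v_{t-1,j}-|g_{t,j}|^2)&&\text{(Yogi)}.
\end{align*}

\textbf{Special cases.} The choice $\omega=1$, $D=d$ is exactly \alg{} with full-precision states and no weight decay. We call $\omega\le\sqrt{M/N}$, $D=1$ the \emph{damped variant}. It has the same communication and client cost. For cohorts of size $M$ and $\omega=M/N$, \eqref{eq:est} is the MIFA average.

\section{Convergence Analysis}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Finite local variance]\label{as:var}
Mini-batches are independent across clients and steps. Each stochastic gradient is unbiased and has variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Participation]\label{as:part}
The schedule $(\cS_t)$ is independent of the mini-batches, $|\cS_t|\ge M\ge1$, and one of the following holds.
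\begin{itemize}
\item[(P1)] Any $\tau$ consecutive cohorts together contain every client.
\item[(P2)] Given the earlier cohorts, each client lies in $\cS_t$ with probability at least $p>0$. In this case we put $\tau=\lceil4\ell/p\rceil$, with $\ell$ as in \eqref{eq:ell}.
\end{itemize}
\end{assumption}
Uniform sampling of $M$ clients, independently in each round, is (P2) with $p=M/N$. The algorithm uses neither $\tau$ nor $p$.

\textbf{Heterogeneity is not restricted.} Let $\sigma_g,\rho\ge0$ be any numbers such that
\begin{equation}\label{eq:het}
\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g+\rho L\|w-w_0\|\quad\text{for all }i,w.
\end{equation}
By smoothness, $\rho=2$ and $\sigma_g=\max_i\|\nabla f_i(w_0)-\nabla f(w_0)\|$ always qualify. The setting of \citet{how} is $\rho=0$.

\textbf{Constants.} For Adagrad put $\chi=c_t=k=1$ and $\beta_1=0$, so that $\hat g_t=g_t$. For Adam and Yogi put
\[
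\chi=\sqrt T,\qquad c_t=\Big(\sum_{s=0}^t\beta_2^s\Big)^{1/2},\qquad k=\Big\lceil\frac{4\ell}{1-\beta_1}\Big\rceil .
\]
In all cases let $\eta=\chi\eta_s$, $m=\tau+k$, $a=\eta_cL(K-1)$, and
\begin{gather}
\Gamma=\sigma+\sigma_g+\sqrt{L\Delta_0}+L\eta\sqrt D\,T,\qquad \ell=\log\frac{N\Gamma}{\min\{\delta,L\eta\}},\label{eq:ell}\\
\nu^2=\frac{\sigma^2}{K}\Big(\frac{\omega^2}M+\frac1N\Big),\qquad \psi^2=a^2T\Big(\sigma_g^2+\frac{\sigma^2}K\Big).\nonumber
\end{gather}
Thus $\nu$ measures noise and $\psi$ measures client drift. We bound
\[
\cE_T=\frac{\sum_{t<T}c_t\,\E\|\nabla f(w_t)\|^2}{\sum_{t<T}c_t}\ \ge\ \min_{t<T}\E\|\nabla f(w_t)\|^2,
\]
which for Adagrad is the ordinary average over rounds.

\begin{theorem}[Convergence for all server parameters]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:part} hold, with $T\ge8$ and $\eta_cL(K-1)\le\frac12$. For Adam and Yogi, let $\beta_2\ge1-2/T$. Define
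\[
\lambda=L\eta\,(m+a^2T+a\rho T)+\nu\sqrt m,\qquad R=\frac{\Delta_0}\eta+D\ell\lambda+\frac{\psi^2}{\delta+\lambda}.
\]
Then for every $\eta_s>0$, $\epsilon>0$, $\omega\in[0,1]$ and every partition into $D$ blocks,
\[
\cE_T\le C\,R\left(\frac{\nu}{\sqrt T}+\frac{\sqrt\chi\,R+\chi\delta+\sigma_g\sqrt\tau}{T}\right),
\]
where $C$ depends only on $\beta_1$.
\end{theorem}

\begin{remark}[No problem constants are needed]\label{rem:free}
Fix $\eta$ and $\delta$ arbitrarily, and suppose $a\le1/T$ and $\psi\le\lambda$. These two conditions are void for $K=1$. For $K\ge2$ they hold with $\eta_c=1/(KT^2)$ once $T$ is large. Then $R$ is polylogarithmic in $T$. Adagrad converges at rate $\tO(\sigma/\sqrt{MKT}+1/T)$, and Adam and Yogi converge at rate $\tO(1/\sqrt T)$.
\end{remark}

The next corollary makes the dependence on participation explicit. In it, $\tO$ hides only absolute constants and powers of $\ell$.

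\begin{corollary}\label{cor:rate}
Use Adagrad and uniform sampling, assume the conditions of Remark~\ref{rem:free}, and let $\kappa=N/M$.

(i) \alg{} satisfies
\[
\cE_T=\tO\left(\frac{R_1\sigma}{\sqrt{MKT}}+\frac{R_1(R_1+\delta+\sigma_g\sqrt\kappa)}T\right),\qquad
R_1=\frac{\Delta_0}{\eta_s}+L\eta_sd\kappa+\frac{d\sigma\sqrt\kappa}{\sqrt{MK}}.
\]

(ii) For any $\eta_0>0$, the damped variant with $\eta_s=\eta_0/\sqrt\kappa$ satisfies
\[
\cE_T=\tO\left(\frac{R_2\sigma}{\sqrt{MKT}}+\frac{\kappa R_2(R_2+\delta+\sigma_g)}T\right),\qquad
R_2=\frac{\Delta_0}{\eta_0}+L\eta_0+\frac\sigma{\sqrt{NK}}.
\]
\end{corollary}

The factor $d\kappa$ in part (i) is a property of the algorithm, even under all the assumptions of \citet{how}.

\begin{theorem}[Lower bound for \alg{}]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Consider \alg{} with Adagrad, $K=1$ and uniform sampling. Fix $d\ge2$, $N/M\ge\kappa_0$, and positive $\eta_s,\delta,L,\Delta_0,\sigma$. There exist $\sigma_g$, $G$ and $T_0$, polynomially bounded in these parameters and their reciprocals, such that for each $T\ge T_0$ some problem has
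\[
\cE_T\ge c\left(\frac{\Delta_0}{\eta_s}+L\eta_s\,d\,\frac NM\right)\frac{\sigma}{\sqrt{MT}}.
\]
This problem has initial gap $\Delta_0$, satisfies Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:het} with $\rho=0$, and has stochastic gradients bounded by $G$.
\end{theorem}

\begin{remark}[The price of adaptivity]
If $\sigma\le L\eta_s\sqrt N$, Theorem~\ref{thm:lower} matches the leading term of Corollary~\ref{cor:rate}(i) up to logarithms. For every $\eta_s$, the lower bound is at least $2c\,\sigma\sqrt{L\Delta_0d\kappa/(MT)}$. With $\eta_0=\sqrt{\Delta_0/L}$ and $\sigma^2\le NL\Delta_0$, the leading term of the damped variant is smaller by a factor $\sqrt{d\kappa}$, up to logarithms.

The mechanism is as follows. Before one influential client first reports, Adagrad can move each coordinate uphill by about $\eta_s\sqrt\kappa$. The loss rises by about $L\eta_s^2d\kappa$, and this must later be undone with steps shortened by noise.
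\end{remark}

The lower bound keeps $\delta$ fixed as $T$ grows. If $\delta$ grows too, the unchanged algorithm escapes it.

\begin{theorem}[Growing stabiliser]\label{thm:large}
In Theorem~\ref{thm:main}, use Adagrad, $\omega=1$ and uniform sampling. Suppose also that each stochastic gradient is within distance $\bar\sigma$ of its mean almost surely. Put
\[
\Xi=R^2+\psi^2+\tau\sigma_g^2+(D+\tau)\bar\sigma^2,\qquad
R'=\frac{\Delta_0}{\eta_s}+L\eta_s\min\Big\{D\ell,\frac{\nu^2T}{\delta^2}\Big\}+\frac\Xi\delta .
\]
Then, for an absolute constant $C$,
\[
\cE_T\le C\,R'\left(\frac\nu{\sqrt T}+\frac{R+\delta+\sigma_g\sqrt\tau}T\right).
\]
\end{theorem}

\begin{corollary}\label{cor:source}
In Theorem~\ref{thm:large}, let $\rho=0$, $\eta_c=\Theta(1/(KL\sqrt T))$ and $\epsilon=G_0/L$, where $G_0\ge\nu$ is any positive number. Keep all other parameters fixed. Then
\[
\cE_T=\mathcal O\left(\frac{G_0\Delta_0}{\eta_s\sqrt T}+\frac{L\eta_s\sigma^2}{G_0MK\sqrt T}\right)+\mathcal O\left(\frac{\log^4T}T\right),
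\]
where only the constant in the last term depends on the problem.
\end{corollary}
These are the two leading terms in the corollary of \citet{how}, with their gradient bound replaced by a free parameter. All proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion and Future Work}

\alg{} converges without bounded gradients, bounded heterogeneity, uniform sampling or a tuned server learning rate. With a fixed stabiliser, its leading term carries a factor $dN/M$. This factor is unavoidable for the algorithm as stated, and the damped variant does not incur it.

\textbf{Limitations and Future Work.} The lower bound concerns Adagrad with $K=1$ and the average over rounds. It does not match the last term of $R_1$ or the logarithms. We do not claim that the $1/T$ terms are sharp: the remainder in Corollary~\ref{cor:source} can exceed that of \citet{how}, and tuned non-adaptive methods have smaller ones. As in their corollary, the client learning rate must shrink with $T$ when $K\ge2$. AdaBelief, Lamb, quantised states and schedules that react to the iterates are not covered.

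\appendix

\section{Extended Related Work and Differences}\label{app:related}

\subsection{Background and Related Literature}

\paragraph{Adaptive optimisers.} Logarithmic bounds on the sum of squared steps, and surrogate denominators that include a noise floor, are standard since \citet{ward}. \citet{faw} and \citet{wang} removed the gradient bound for centralised Adagrad. \citet{jiang} give dimension-dependent upper and lower bounds in that setting. Treating Adam with $1-\beta_2$ of order $1/T$ as a perturbation of Adagrad follows \citet{defossez}. These analyses use fresh, conditionally unbiased gradients.

\paragraph{Dependent noise.} Conditioning on an earlier iterate and splitting a sum into interleaved martingales are familiar from optimisation with Markovian data \citep{duchi}. We combine these devices with a surrogate denominator whose floor also contains the staleness scale $L\eta m$.

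\paragraph{Variance reduction.} The weight $\omega$ interpolates between SAG and SAGA, whose relation is discussed by \citet{saga}. \citet{adalvr} analyse Adagrad with SAGA for convex finite sums and exact component gradients.

\subsection{Detailed Differences from Key Baselines}

\textbf{AdaFed.} \citet{adafed} prove the rate $\tO(\sigma/\sqrt{NKT}+1/T)$ for a scalar step size, full participation and sub-Gaussian noise. Theorem~\ref{thm:main} allows finite variance, partial participation and coordinate-wise steps together. Their paper also treats convex and non-smooth problems, which we do not. Our last step, which pairs second moments of a weighted gradient sum and of the accumulator, also appears in their proof.

\textbf{Normalised methods.} \citet{yan,yanb} avoid tuning and heterogeneity bounds by using momentum and normalised local steps. These methods change the client procedure. Under the present assumptions, the bound of \citet{yan} on $\E\|\nabla f\|$ decays as $T^{-1/4}$ even when $\sigma=0$.

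\textbf{Tuned methods.} FedSUM \citep{fedsum} attains
\[
\mathcal O\left(\sqrt{\frac{(1+\tau_{\rm avg})L\sigma^2\Delta_0}{NKT}}+\frac{\tau_{\max}(L\Delta_0+\frac1N\sum_i\|\nabla f_i(w_0)\|^2)}T\right)
\]
with learning rates that depend on $L,\sigma,\Delta_0$ and the average and maximum delays. Under uniform sampling, Corollary~\ref{cor:rate}(ii) has the same dependence on $N,M,K,T$ up to logarithms, without that information. With tuning, the momentum version of SCAFFOLD \citep{cheng} has a better participation factor in the $1/T$ term.

\section{Convergence Analysis for \alg{}}\label{app:proofs}

\subsection{Basic Notations and Normalised Quantities}

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\beta_1$. For a random variable, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Sums over rounds stop at $T-1$. Put
\[
\nabla_t=\nabla f(w_t),\qquad \eta_t=\eta_sc_t\le\eta,\qquad F=\max_{0\le t\le T}\big(f(w_t)-f^*\big).
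\]
Smoothness gives $\|\nabla_t\|^2\le2L(f(w_t)-f^*)\le2LF$. By \eqref{eq:ell}, each of $NT$, $\Gamma/\delta$ and $\Gamma/(L\eta)$ is at most $e^\ell$. In particular $\ell\ge1$ and
\begin{equation}\label{eq:small}
T\Gamma^2e^{-3\ell}\le(L\eta)^2\le\lambda^2\le R^2.
\end{equation}

Call a schedule \emph{regular} if it satisfies (P1) during the $T$ rounds. Under (P2), the schedule is irregular with probability at most $NT(1-p)^\tau\le e^{-3\ell}$. Until the last step of the proof of Theorem~\ref{thm:main}, we condition on the schedule. We let $\cF_t$ be generated by the mini-batches of the rounds before $t$.

For $i\in\cS_t$, split the client update into gradient, drift and noise:
\[
q_{t,i}=\nabla f_i(w_t)+\theta_{t,i}+\zeta_{t,i},\qquad \zeta_{t,i}=q_{t,i}-\E[q_{t,i}\mid\cF_t].
\]
Let $n_t$ be the expression \eqref{eq:est} with every update, fresh or stored, replaced by its noise part. Define
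\[
e_t=g_t-\nabla_t-n_t,\qquad\text{and for }t\ge m,\qquad
\hat n_t=\sum_{t-k<s\le t}\pi_{t,s}n_s,\qquad \hat e_t=\hat g_t-\nabla_t-\hat n_t .
\]

\subsection{Auxiliary Lemmas and Full Proofs}

\begin{lemma}[Local updates]\label{lem:local}
We have $\|\theta_{t,i}\|\le2a\|\nabla f_i(w_t)\|+3a\sigma/\sqrt K$ and $\E[\|\zeta_{t,i}\|^2\mid\cF_t]\le9\sigma^2/K$. If the gradient noise is bounded by $\bar\sigma$, then $\|\zeta_{t,i}\|\le4\bar\sigma$.
\end{lemma}
\begin{proof}
The case $K=1$ is immediate. Let $K\ge2$ and condition on $\cF_t$. Let $x_r$, $0\le r<K$, be the local iterates. Let $\bar x_r$ be the gradient descent iterates from the same point, and put $\bar q=\frac1K\sum_r\nabla f_i(\bar x_r)$.

The number $A=L\max_r\|\bar x_r-w_t\|$ satisfies $A\le a(\|\nabla f_i(w_t)\|+A)$. Since $a\le\frac12$,
\[
\|\bar q-\nabla f_i(w_t)\|\le A\le2a\|\nabla f_i(w_t)\|.
\]
The gradient errors are martingale differences. Subtracting the two recursions therefore shows that $A'=L\max_r\|x_r-\bar x_r\|_{L^2}$ satisfies $A'\le aA'+L\eta_c\sigma\sqrt{K-1}$. Hence $A'\le2a\sigma/\sqrt{K-1}\le3a\sigma/\sqrt K$. The first two claims follow from
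\[
\|\E q_{t,i}-\bar q\|\le A',\qquad \|\zeta_{t,i}\|_{L^2}\le\|q_{t,i}-\bar q\|_{L^2}\le A'+\sigma/\sqrt K .
\]
With bounded noise, the same recursion gives $L\max_r\|x_r-\bar x_r\|\le2a\bar\sigma$ almost surely. Then $\|q_{t,i}-\bar q\|\le2\bar\sigma$, which gives the last claim.
\end{proof}

\begin{lemma}[Common form of the optimisers]\label{lem:opt}
Each optimiser has the form $w_{t+1}=w_t-\eta_tu_t$, where $u_{t,j}=\hat g_{t,j}/b_{t,j}$ and $b_{t,j}=\sqrt{z_{t,j}}+c_t\delta$, with $z_{-1,j}=0$ and
\begin{equation}\label{eq:z}
(1-4/T)z_{t-1,j}+|g_{t,j}|^2\le z_{t,j}\le z_{t-1,j}+|g_{t,j}|^2 .
\end{equation}
Put $S=\sum_t\|u_t\|^2$ and $S_0=\sum_j\log(1+Z_{T-1,j}/\delta^2)$. For $t\ge m$ put $\varrho_{t,j}=|\sqrt{z_{t,j}}-\sqrt{z_{t-m,j}}|/b_{t,j}$. Then
\[
\|u_t\|\le16\sqrt D,\qquad S\lesssim S_0,\qquad \sum_{t\ge m}\sum_j\varrho_{t,j}^2\lesssim m(S_0+D).
\]
For Adam and Yogi, $(t+1)/256\le c_t^2\le t+1$.
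\end{lemma}
\begin{proof}
We omit the block index. Take $z_t=Z_t$ for Adagrad and $z_t=v_t/(1-\beta_2)$ otherwise. Only Yogi needs an argument for \eqref{eq:z}. Either $z_t=z_{t-1}+|g_t|^2$, or else $|g_t|^2\le(1-\beta_2)z_{t-1}$ and
\[
z_{t-1}\ge z_t\ge z_{t-1}-|g_t|^2\ge\big(1-2(1-\beta_2)\big)z_{t-1}+|g_t|^2 .
\]

For $T\ge8$ we have $(1-4/T)^T\ge1/256$. This gives the bound on $c_t$, and also $Z_t/256\le z_t\le Z_t$. Since $c_t\ge1$, it follows that $b_t^2\ge(\delta^2+Z_t)/256$. As $|\hat g_t|\le\sqrt{Z_t}$, each block of $u_t$ has norm at most $16$.

From $1-x\le\log(1/x)$ we obtain
\[
\sum_s\frac{|g_s|^2}{\delta^2+Z_s}\le\log\Big(1+\frac{Z_{T-1}}{\delta^2}\Big).
\]
Jensen's inequality and $\pi_{t,s}\le\beta_1^{t-s}$ give $|u_t|^2\lesssim\sum_{s\le t}\beta_1^{t-s}|g_s|^2/(\delta^2+Z_s)$. Summing proves $S\lesssim S_0$. Finally, \eqref{eq:z} gives
\[
(\sqrt{z_t}-\sqrt{z_{t-m}})^2\le|z_t-z_{t-m}|\le\sum_{s=t-m+1}^t|g_s|^2+\frac{4m}TZ_t .
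\]
Divide by $b_t^2$ and sum over rounds and blocks.
\end{proof}

\begin{lemma}[A likely event]\label{lem:good}
For any schedule, $\|\nabla_t\|\lesssim\Gamma$ on every sample path. The event $\cG=\{\sum_t\|g_t\|^2\le e^{4\ell}\Gamma^2\}$ satisfies $\mathbb P(\cG^c)\lesssim e^{-3\ell}$. On $\cG$ we have $S\lesssim D\ell$ and $\sum_{t,j}\varrho_{t,j}^2\lesssim mD\ell$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:opt} gives $\|w_t-w_0\|\le16\eta\sqrt D\,T$, so $\|\nabla f_i(w_t)\|\lesssim\Gamma$ for all $i$. Lemma~\ref{lem:local} then gives $\E\|g_t\|^2\lesssim\Gamma^2$. Apply Markov's inequality and $T\le e^\ell$. On $\cG$ we have $Z_{T-1,j}/\delta^2\le e^{6\ell}$, so $S_0\le7D\ell$.
\end{proof}

\begin{lemma}[Stored noise]\label{lem:noise}
Let the schedule be regular. For $0\le s\le\max\{t-\tau,0\}$,
\[
\E[n_t\mid\cF_s]=0,\qquad \E[\|n_t\|^2\mid\cF_s]\le27\nu^2 .
\]
For $t\ge m$, both statements also hold for $\hat n_t$ conditionally on $\cF_{t-m+1}$.
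\end{lemma}
\begin{proof}
The vector $n_t$ is a linear combination of the $\zeta_{r,i}$ with $\max\{t-\tau,0\}\le r\le t$. The coefficients depend only on the schedule, and their squares sum to at most $3\omega^2/M+2/N$. Given $\cF_s$, these $\zeta_{r,i}$ are centred and pairwise orthogonal, so Lemma~\ref{lem:local} gives the first claim. Each $n_{t'}$ appearing in $\hat n_t$ has $t'-\tau\ge t-m+1$. The second claim follows by Minkowski's inequality.
\end{proof}

\begin{lemma}[Staleness and client drift]\label{lem:stale}
Let the schedule be regular and put $Q=\lambda^2D\ell+\lambda F/\eta+\psi^2$. On $\cG$,
\[
\sum_{t\ge m}\|\nabla_t-\nabla_{t-m}\|^2\lesssim\lambda^2D\ell,\qquad
\sum_{t\ge m}\|\hat e_t\|^2\lesssim Q,\qquad
\sum_{t\ge0}\|e_t\|^2\lesssim Q+\tau\sigma_g^2 .
\]
\end{lemma}
\begin{proof}
Let $W_t=L\eta\sum_{r=\max\{t-m,0\}}^{t-1}\|u_r\|$. By Cauchy--Schwarz, $\sum_tW_t^2\le(L\eta m)^2S\le\lambda^2S$. Since $\|\nabla_t-\nabla_{t-m}\|\le W_t$, the first bound follows.

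Let $\theta=\max_{t,\,i\in\cS_t}\|\theta_{t,i}\|$. By \eqref{eq:het}, $\|\nabla f_i(w_t)\|\le\sqrt{2LF}+\sigma_g+\rho L\eta\sqrt{TS}$. Lemma~\ref{lem:local} and the definition of $\lambda$ yield
\[
T\theta^2\lesssim\psi^2+a^2TLF+(a\rho TL\eta)^2S\lesssim Q .
\]

For $t\ge\tau$, every stored update comes from one of the previous $\tau$ rounds, so $\|e_t\|\le2W_t+3\theta$. For $t<\tau$, we bound each gradient in \eqref{eq:est} through its value at $w_0$ and obtain
\[
\|e_t\|\lesssim\sigma_g+\sqrt{L\Delta_0}+L\eta\sqrt{\tau S}+\theta .
\]
Because $\tau L\Delta_0\le\lambda F/\eta$, squaring and summing proves the third bound.

For $t\ge m$,
\[
\hat e_t=\sum_{t-k<s\le t}\pi_{t,s}(e_s+\nabla_s-\nabla_t)+\sum_{s\le t-k}\pi_{t,s}(g_s-\nabla_t).
\]
The first sum involves only iterates from rounds $t-m,\dots,t$, and has norm at most $3W_t+3\theta$. The weights in the second sum total at most $\beta_1^k\le e^{-4\ell}$, so on $\cG$ its norm is $\lesssim e^{-2\ell}\Gamma$. Now square, sum and use \eqref{eq:small}.
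\end{proof}

The next lemma is the main step. It lets us argue as if the stabiliser were larger by any amount $\mu$, at a total cost of order $\mu S$. It also moves the coefficient of the noise back by $m$ rounds.

\begin{lemma}[Virtual stabiliser]\label{lem:key}
Let $\mu>0$ and $B_{t,j}=b_{t,j}+\mu$. For $t\ge m$ put $B'_{t,j}=\sqrt{z_{t-m,j}}+c_t\delta+\mu$. Write $x=\nabla_{t,j}$ and $h=\nabla_{t-m,j}$, and omit the indices $t,j$ elsewhere. Then
\[
\langle x,u\rangle\ge\frac{|x|^2}{2B}-3\mu|u|^2-\frac{3|\hat e|^2}{\delta+\mu}-\frac{2|x-h|^2}\mu+\frac{\langle h,\hat n\rangle}{B'}-\varrho\,\frac{|h||\hat n|}{B'} .
\]
\end{lemma}
\begin{proof}
We have $Bu=x+\hat e+\hat n+\mu u$. Therefore
\[
\langle x,u\rangle=\frac{|x|^2}B+\frac{\langle x,\hat e+\mu u\rangle}B+\frac{\langle x-h,\hat n\rangle}B+\frac{\langle h,\hat n\rangle}B .
\]
By Young's inequality and $B\ge\mu$,
\[
\frac{|\langle x,\hat e+\mu u\rangle|}B\le\frac{|x|^2}{4B}+\frac{2|\hat e|^2}B+2\mu|u|^2 .
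\]
In the third term we substitute $\hat n=bu-x-\hat e$, which eliminates the noise:
\[
\frac{|\langle x-h,\hat n\rangle|}B\le|x-h|\Big(|u|+\frac{|x|+|\hat e|}B\Big)
\le\frac{\mu|u|^2}2+\frac{|x|^2}{4B}+\frac{|\hat e|^2}{2B}+\frac{2|x-h|^2}\mu .
\]
For the fourth term, $|1/B-1/B'|\le\varrho/B'$. Combine these bounds using $B\ge\delta+\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a regular schedule. Let $\mu\ge\lambda$, to be chosen in Step~1, and define
\begin{gather*}
P=\sum_{t\ge0}\eta_t\sum_j\frac{|\nabla_{t,j}|^2}{B_{t,j}},\qquad
X=\sum_{t\ge2m}\eta_t^2\|\hat n_t\|^2\sum_j\frac{|\nabla_{t-m,j}|^2}{(B'_{t,j})^2},\\
\cM=\max_{r\le T}\Big|\sum_{2m\le t<r}\eta_t\sum_j\frac{\langle\nabla_{t-m,j},\hat n_{t,j}\rangle}{B'_{t,j}}\Big| .
\end{gather*}
Empty sums are zero.

\paragraph{Step 1: A pathwise bound on $F+P$.}
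For $t\le\min\{2m,T\}$, smoothness gives
\[
f(w_t)-f^*\le2\Delta_0+L\|w_t-w_0\|^2\le F_0:=2\Delta_0+2mL\eta^2S .
\]
The rounds $t<2m$ thus contribute at most $2m\eta\cdot2LF_0/\mu\le4F_0$ to $P$. For the later rounds we use
\begin{equation}\label{eq:descent}
f(w_{t+1})\le f(w_t)-\eta_t\langle\nabla_t,u_t\rangle+\tfrac12L\eta^2\|u_t\|^2 .
\end{equation}
Sum this from $t=2m$ to $r-1$, for any $r\le T$, and insert Lemma~\ref{lem:key}. By Cauchy--Schwarz, the terms containing $\varrho$ total at most $(X\sum_{t,j}\varrho_{t,j}^2)^{1/2}$. Maximising over $r$ bounds $F$, and taking $r=T$ bounds $P$. With Lemmas~\ref{lem:good} and~\ref{lem:stale}, we obtain on $\cG$
\[
F+P\le C_1\Big(\Delta_0+\eta\mu D\ell+\frac{\eta\psi^2}{\delta+\mu}+\frac\lambda\mu F+\cM+\sqrt{mD\ell X}\Big),
\]
where $C_1\ge1$ depends only on $\beta_1$ and not on $\mu$. Choose $\mu=2C_1\lambda$ and absorb the term in $F$. This gives
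\begin{equation}\label{eq:path}
(F+P)\one_{\cG}\lesssim\eta R+\cM+\sqrt{mD\ell X}.
\end{equation}

\paragraph{Step 2: Second moments.}
Both $\nabla_{t-m}$ and $B'_{t,j}$ are $\cF_{t-m+1}$-measurable. Moreover $B'_{t,j}\ge B_{t-m,j}\ge\lambda$, and $\eta_t\lesssim\eta_{t-m}$ for $t\ge2m$. Lemma~\ref{lem:noise} therefore gives
\[
\E X\lesssim\frac{\eta\nu^2}\lambda\,\E P .
\]
The summand of $\cM$ with index $t$ is $\cF_{t+1}$-measurable and centred given $\cF_{t-m+1}$. The summands in each residue class modulo $m$ thus form a martingale difference sequence. Doob's inequality within each class, and Cauchy--Schwarz across the classes, give $\E\cM^2\le4m\,\E X$.

Let $\Phi=\|(F+P)\one_\cG\|_{L^2}$, which is finite because the iterates are bounded. Since $m\nu^2\le\lambda^2$, \eqref{eq:path} yields
\[
\Phi\lesssim\eta R+\sqrt{\eta\lambda D\ell\,\E P}.
\]
We always have $P\lesssim\eta T\Gamma^2/\lambda$. By Lemma~\ref{lem:good} and \eqref{eq:small}, $\E P\lesssim\Phi+\eta\lambda$. Hence $\Phi\lesssim\eta R+\sqrt{\eta R\Phi}$, and so
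\begin{equation}\label{eq:L2}
\|(F+P)\one_\cG\|_{L^2}\lesssim\eta R,\qquad \|Q\one_\cG\|_{L^2}\lesssim R^2+\psi^2\lesssim R^2+R\delta .
\end{equation}
Only second moments of the noise were used.

\paragraph{Step 3: Removing the preconditioner.}
Put
\[
H=\sum_t\frac{\eta_t}\eta\|\nabla_t\|^2,\qquad U=\sum_t\|\nabla_t\|^2,\qquad V=\sum_t\|n_t\|^2 .
\]
Whenever $t+1\ge\chi$ we have $\eta_t/\eta\gtrsim\chi^{-1/2}$. Fewer than $\chi$ rounds remain, so $U\lesssim\chi LF+\sqrt\chi H$. On $\cG$, Lemma~\ref{lem:stale} now gives
\[
\max_{t,j}B_{t,j}\le\chi\delta+\mu+\Big(\sum_t\|g_t\|^2\Big)^{1/2}\lesssim J+\chi^{1/4}\sqrt H,
\]
where $J=\chi\delta+\sqrt Q+\sigma_g\sqrt\tau+\sqrt V+\sqrt{\chi LF}$. Since $H\le(P/\eta)\max_{t,j}B_{t,j}$, Young's inequality shows that on $\cG$
\[
H\lesssim(P/\eta)J+\sqrt\chi\,(P/\eta)^2 .
\]
By \eqref{eq:L2}, Lemma~\ref{lem:noise} and $L\eta\le R$,
\[
\|J\one_\cG\|_{L^2}\lesssim J_*:=\nu\sqrt T+\sqrt\chi R+\chi\delta+\sigma_g\sqrt\tau .
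\]
Cauchy--Schwarz then gives $\E[H\one_\cG]\lesssim RJ_*$.

\paragraph{Step 4: Unlikely events.}
We always have $H\lesssim T\Gamma^2$. By \eqref{eq:small}, the event $\cG^c$ and the irregular schedules together contribute $\lesssim R^2$ to $\E H$. So $\E H\lesssim RJ_*$ unconditionally. Dividing by $\sum_t\eta_t/\eta\gtrsim T$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $\chi=1$ and $m\lesssim\kappa\ell$. The conditions $a\le1/T$ and $\psi\le\lambda$, with $\rho\le2$, give
\[
R=\tO\big(\Delta_0/\eta_s+DL\eta_s\kappa+D\nu\sqrt\kappa\big).
\]
(We may assume $\rho\le2$, since \eqref{eq:het} at $w_0$ and smoothness imply \eqref{eq:het} with $\rho=2$ and the same $\sigma_g$.) In (i), $D=d$ and $\nu^2\le2\sigma^2/(MK)$, so $R=\tO(R_1)$. In (ii), $D=1$ and $\nu^2\le2\sigma^2/(NK)$, so $R=\tO(\sqrt\kappa R_2)$. Substitute these into Theorem~\ref{thm:main}.
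\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The notation of this proof is local. Write $\eta=\eta_s$, $\kappa=N/M$ and $\nu_0=\sigma/\sqrt M$. We take $\kappa_0=1440^2$, without attempting to optimise it.

\paragraph{Step 1: The problem.}
Let $\phi(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\phi$ is $C^2$, with $0\le\phi\le1$, $|\phi'|\le2$ and $|\phi''|\le6$. Set
\begin{gather*}
r=\frac{\eta\sqrt\kappa}{40},\qquad H=\Delta_0+\frac{(d-1)Lr^2}{24},\qquad Y^2=\frac{18\eta H\sqrt T}{\nu_0},\\
T_1=\lceil\kappa\log(16N)\rceil,\qquad \gamma=\frac{2T_1\eta\,(\delta+Lr\sqrt{2T_1})}r .
\end{gather*}
For $w=(x^1,\dots,x^{d-1},y)$, with $w_0=0$, define
\[
f(w)=\Big(\Delta_0+\frac{Lr^2}{24}\sum_j\phi(x^j/r)\Big)\big(1+\sin(y/Y)\big),\qquad
f_i(w)=f(w)+\gamma o_i\sum_jx^j,
\]
where $o_1=N-1$ and $o_i=-1$ for $i>1$. A stochastic gradient adds an independent, uniformly signed $\pm\sigma$ to the $y$-coordinate.

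The $f_i$ average to $f$, with $\min f=0$ and $f(0)=\Delta_0$. The $x$-block of the Hessian is diagonal and has norm at most $L/2$. The rest of the Hessian has norm at most $\sqrt dLr/(12Y)+H/Y^2$. Each $f_i$ is therefore $L$-smooth for large $T$. We also have $|\partial_{x^j}f|\le Lr/6$ and $|\partial_yf|\le H/Y$. Hence \eqref{eq:het} holds with $\rho=0$ and $\sigma_g=\gamma N\sqrt d$, and the stochastic gradients have a bound $G$ independent of $T$.

\paragraph{Step 2: A typical schedule.}
Let $k=\lfloor\kappa/16\rfloor$, and let $U_t$ be the number of clients not seen before round $t$. Consider the following events:
\begin{itemize}
\item[(a)] client 1 is absent from the first $k$ rounds;
\item[(b)] those rounds contain at least $kM/2$ distinct clients;
\item[(c)] $\sum_tU_t/N\le8\kappa$;
\item[(d)] every client appears in $[0,T_1)$ and again in $[T_1,2T_1)$.
\end{itemize}
Event (a) fails with probability at most $k/\kappa\le1/16$. The expected number of repeated draws in the first $k$ rounds is at most $\sum_{t<k}Mt/\kappa\le kM/32$, so (b) fails with probability at most $1/16$. Since $\E U_t/N=(1-1/\kappa)^t$, (c) fails with probability at most $1/8$. Event (d) fails with probability at most $2Ne^{-T_1/\kappa}\le1/8$. All four hold with probability at least $5/8$.

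\paragraph{Step 3: The iterates climb to a plateau.}
Assume (a)--(d). By symmetry, all coordinates $x^j$ share one value $x_t$. The corresponding coordinate of $g_t$ is $g^x_t=\gamma v_t+e_t$, where $|e_t|\le Lr/2$ and
\[
v_t=\frac1M\sum_{i\in\cS_t\text{ not seen before }t}o_i+\frac1N\sum_{i\text{ seen before }t}o_i .
\]
We have $v_0=-1$, and $v_t\in[-2,0]$ until client 1 appears. In the round of its first appearance, $v_t\ge\kappa-2$. Afterwards $v_t\le U_t/N$, because the $o_i$ sum to zero.

Consider the idealised path
\[
\bar x_t=-\eta\sum_{s<t}\frac{v_s}{A_s},\qquad A_s=\Big(\sum_{s'\le s}v_{s'}^2\Big)^{1/2}\ge1 .
\]
By (a) and (b), it advances by at least $\eta(k/2)/(2\sqrt k)=\eta\sqrt k/4$ in the first $k$ rounds. It does not retreat before client 1 appears, and it retreats by at most $\eta$ in that round. By (c), its later retreats total at most $8\eta\kappa/(\kappa-2)\le16\eta$. Thus, for $t\ge k$,
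\[
\bar x_t\ge\eta(\sqrt k/4-17)\ge\eta(\sqrt\kappa/16-18)\ge2r .
\]

For $t<2T_1$ we have $(\sum_{s\le t}e_s^2)^{1/2}\le E:=Lr\sqrt{2T_1}/2$. The Adagrad denominator $b_t^x$ therefore satisfies $|b^x_t-\gamma A_t|\le\delta+E$. Using $|g_t^x|\le b_t^x$,
\[
\Big|\frac{g^x_t}{b^x_t}-\frac{v_t}{A_t}\Big|\le\frac{|b^x_t-\gamma A_t|+|e_t|}{\gamma A_t}\le\frac{\delta+2E}\gamma=\frac r{2T_1\eta}.
\]
It follows that $x_t\ge r$ for $k\le t\le2T_1$.

On the plateau $x\ge r$, the $x$-derivatives of $f$ vanish. By (d), at time $2T_1$ every stored update was computed on the plateau, so its $x$-coordinates equal $\gamma o_i$. By induction, $g_t^x=0$ and $x_t\ge r$ for all $t\ge2T_1$.

\paragraph{Step 4: The descent is slow.}
In this step we do not condition on the schedule. The $y$-coordinate of $g_t$ is $g^y_t=e'_t+n_t$, where $|e'_t|\le3H/Y$ and the noise part satisfies $|n_t|\le3\sigma$. Under uniform sampling, $n_t$ is a martingale difference. For large $T$ we have $|g_t^y|\le4\sigma$. The fresh noise makes the conditional mean of $(g_t^y)^2$ at least $\nu_0^2$.

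Let $b_t$ be the Adagrad denominator for $y$, and put $\alpha_t=\nu_0\sqrt{t/2}$ and $t_1=\lceil T^{1/8}\rceil$. The Azuma--Hoeffding inequality gives $\mathbb P(b_{t-1}<\alpha_t)\le e^{-t/(512M^2)}$. The martingale $\sum_{t\ge t_1}n_t/\max\{b_{t-1},\alpha_t\}$ has second moment at most $18M(1+\log T)$. For large $T$, a union bound and Doob's inequality show that, with probability at least $7/8$, both of the following hold: $b_{t-1}\ge\alpha_t$ for all $t_1\le t<T$, and all partial sums of this martingale are at most $T^{1/8}$ in absolute value.

On this event, for $t\ge t_1$,
\[
\Big|\frac{g_t^y}{b_t}-\frac{n_t}{b_{t-1}}\Big|\le\frac{|e_t'|}{b_{t-1}}+\frac{(g_t^y)^2}{b_{t-1}^2}\le\frac{3H}{Y\alpha_t}+\frac{32M}t .
\]
Each of the first $t_1$ steps moves $y$ by at most $\eta$. Also $\sum_{t=1}^T1/\alpha_t\le3\sqrt T/\nu_0$. Therefore, for all $t\le T$,
\[
|y_t|\le\eta\big(t_1+T^{1/8}+32M(1+\log T)\big)+\frac{9\eta H\sqrt T}{\nu_0Y}.
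\]
The last term equals $Y/2$, and $Y$ is proportional to $T^{1/4}$. Hence $|y_t|\le Y$ for large $T$.

\paragraph{Step 5: Conclusion.}
With probability at least $1/2$, the conclusions of Steps 3 and 4 both hold. Then, for every $t\ge2T_1$,
\[
\|\nabla f(w_t)\|^2=\frac{H^2}{Y^2}\cos^2(y_t/Y)\ge\frac{H^2}{4Y^2}=\frac{H\nu_0}{72\eta\sqrt T}.
\]
For $T\ge4T_1$ this gives $\cE_T\ge H\nu_0/(288\eta\sqrt T)$, where $H/\eta=\Delta_0/\eta+(d-1)L\eta\kappa/38400$. Each requirement that $T$ be large holds above a threshold that is polynomial in the parameters and their reciprocals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large} and Corollary~\ref{cor:source}}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We return to the notation of the proof of Theorem~\ref{thm:main}, with $\eta=\eta_s$. Expectations now include the schedule. Let $\cG'$ be the event that the schedule is regular and $\cG$ holds. Put $b_{-1,j}=\delta$ and
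\[
P_0=\sum_{t,j}\frac{|\nabla_{t,j}|^2}{b_{t-1,j}},\qquad
\cM_0=\sum_{t,j}\frac{\langle\nabla_{t,j},n_{t,j}\rangle}{b_{t-1,j}},\qquad
\Phi_0=\|P_0\one_{\cG'}\|_{L^2}.
\]
Since sampling is uniform and $\omega=1$, $n_t$ is centred given the cohorts and mini-batches of earlier rounds. Lemma~\ref{lem:local} gives $\|n_t\|\le12\bar\sigma$. Hence $\E\cM_0^2\lesssim\bar\sigma^2\,\E P_0/\delta$. By \eqref{eq:small}, $\E P_0\lesssim\Phi_0+\Xi/\delta$.

\paragraph{Step 1: Descent.}
In one block, with $x=\nabla_{t,j}$, Young's inequality gives
\[
\langle x,u_t\rangle\ge\frac{|x|^2/2+\langle x,n_t\rangle}{b_t}-\frac{|e_t|^2}{2\delta}.
\]
The numerator of the first term has absolute value $\lesssim LF+\bar\sigma^2$. Also $\sum_t(1/b_{t-1}-1/b_t)\le1/\delta$, with non-negative terms. Replacing $b_t$ by $b_{t-1}$ and summing \eqref{eq:descent}, we get
\[
P_0\lesssim\frac{\Delta_0}\eta+L\eta S+\frac{\sum_t\|e_t\|^2+D(LF+\bar\sigma^2)}\delta+|\cM_0| .
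\]
By Lemma~\ref{lem:stale}, \eqref{eq:L2} and $DL\eta\le R$, the third term has $L^2$ norm $\lesssim\Xi/\delta$ on $\cG'$.

\paragraph{Step 2: The squared steps.}
Condition on a regular schedule. Lemma~\ref{lem:noise} gives $\E\|n_s\|^2\|n_t\|^2\lesssim\nu^4$ if $|t-s|>\tau$, and $\lesssim\bar\sigma^2\nu^2$ otherwise. Thus $\|V\one_{\cG'}\|_{L^2}\lesssim\nu^2T+\tau\bar\sigma^2$. On $\cG'$ we have both $S\lesssim D\ell$ and
\[
S\le\frac{3P_0}\delta+\frac{3(\sum_t\|e_t\|^2+V)}{\delta^2}.
\]
Consequently
\[
\|S\one_{\cG'}\|_{L^2}\lesssim\min\Big\{D\ell,\frac{\nu^2T}{\delta^2}\Big\}+\frac{\Phi_0+\Xi/\delta}\delta .
\]

\paragraph{Step 3: Conclusion.}
Since $\bar\sigma^2/\delta\le\Xi/\delta\le R'$, the bounds above give
\[
\Phi_0\le C_2\Big(R'+\frac{L\eta}\delta(\Phi_0+R')+\sqrt{R'(\Phi_0+R')}\Big)
\]
for an absolute constant $C_2$. If $\delta<2C_2L\eta$, then $R'\ge R^2/\delta\gtrsim R$, and the claim follows from Theorem~\ref{thm:main}. Otherwise we absorb the terms in $\Phi_0$ and obtain $\Phi_0\lesssim R'$.

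Now $U\le P_0\big(\delta+(\sum_t\|g_t\|^2)^{1/2}\big)$. By Theorem~\ref{thm:main}, Lemmas~\ref{lem:noise} and~\ref{lem:stale}, and \eqref{eq:L2}, the second factor has $L^2$ norm $\lesssim J_*$ on $\cG'$. So $\E[U\one_{\cG'}]\lesssim R'J_*$. The complement of $\cG'$ contributes $\lesssim R^2\le R'\delta\le R'J_*$. Divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Here $\delta=\Theta(G_0\sqrt T)$ and $a^2T=\mathcal O(1)$. Since $\ell$ and $\tau$ are $\mathcal O(\log T)$, we have $R=\mathcal O(\log^2T)$ and $\Xi=\mathcal O(\log^4T)$. Therefore
\[
R'\le\frac{\Delta_0}{\eta_s}+\mathcal O\Big(\frac{L\eta_s\nu^2}{G_0^2}\Big)+\mathcal O\Big(\frac{\log^4T}{\sqrt T}\Big).
\]
As $\nu\le G_0$, the other factor in Theorem~\ref{thm:large} is $\mathcal O(G_0/\sqrt T)+\mathcal O(\log^2T/T)$. Multiply the two and use $\nu^2\le2\sigma^2/(MK)$.
\end{proof}

\end{document}
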